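# Submodular Functions Are Hard to Learn Pointwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of learning a submodular function $f:2^{[n]}\to[0,1]$ grows with $n$ when the hypothesis must be within $\epsilon$ of $f$ on all but a $\delta$ fraction of a product distribution. For fixed small $\epsilon$ and $\delta\le\epsilon^{\log(1/\epsilon)}$, the cost is $n^{\Theta(\Lambda)}$, where
$$\Lambda=\min\left\{\frac{\sqrt{\log\log(1/\delta)}}{\epsilon},\ \frac1{\epsilon^2}\right\}.$$
The lower bound is unconditional and holds for monotone functions with exact value queries. In particular, the exponent $1/\epsilon^2$ of the first learning algorithms for this class is optimal once $\delta$ is a small enough constant. The matching algorithm improves the exponent $O(\log(1/\delta)/\epsilon^2)$ of Gupta, Hardt, Roth and Ullman to one that stays bounded as $\delta\to0$.

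## 1 Introduction

For $f:2^{[n]}\to\mathbb R$, write $\partial_if(X)=f(X\cup\{i\})-f(X\setminus\{i\})$ for the marginal value of $i$. We call $f$ *submodular* when every $\partial_if$ is non-increasing in $X$, and *monotone* when every $\partial_i f$ is non-negative.

Cheraghchi, Klivans, Kothari and Lee [CKKL11] proved that non-negative submodular functions are noise stable. They deduced that such functions can be learned to $L_1$-error $\epsilon$, under any product distribution, in time $n^{O(1/\epsilon^2)}$. They compared this with an algorithm of Gupta et al. [GHRU11], which has the same dependence on $\epsilon$ but controls the error at almost every point. Both papers use the pointwise guarantee to define private query release.

Later work improved the exponent $1/\epsilon^2$ for average error. Our main result is that it cannot be improved for the pointwise guarantee.

**Definition 1 (Pointwise approximation).** A function $h$ *$(\epsilon,\delta)$-approximates* $f$ under a distribution $\Pi$ if
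$$\Pr_{X\sim\Pi}\big[|f(X)-h(X)|>\epsilon\big]\le\delta.$$
An algorithm *$(\epsilon,\delta)$-learns* a class if, for every $f$ in the class, it outputs such an $h$ with probability at least $2/3$.

Throughout, $\Lambda=\Lambda(\epsilon,\delta)$ is as in the abstract, and constants hidden in exponents are absolute.

**Theorem 2.** *Fix $0<\epsilon\le1/110$ and $0<\delta\le\epsilon^{\log(1/\epsilon)}$. For all large $n$ there are a product distribution $\Pi$ and a random monotone submodular function $f:2^{[n]}\to[0,1]$ such that, for every fixed $h$,*
$$\Pr_f\big[h\text{ $(\epsilon,\delta)$-approximates }f\text{ under }\Pi\big]\le\exp\big(-n^{\Omega(\Lambda)}\big).$$

N.B.: We have $\Lambda=1/\epsilon^2$ as soon as $\delta\le2^{-2^{1/\epsilon^2}}$, a threshold that does not depend on $n$.

The bound is tight, including the square root of the iterated logarithm.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/4]$. Given any product distribution $\Pi$ and exact value queries, submodular functions $f:2^{[n]}\to[0,1]$ can be $(\epsilon,\delta)$-learned in time $C(\epsilon,\delta)\cdot n^{O(\Lambda)}$.*

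**Corollary 4.** *Fix $\epsilon,\delta$ as in Theorem 2, and consider $(\epsilon,\delta)$-learning $[0,1]$-valued submodular functions under the worst product distribution. Each of the following is $n^{\Theta(\Lambda)}$:*

- *the number of random examples needed;*
- *the number of value queries needed, whether exact or $\epsilon/4$-tolerant;*
- *the running time needed with exact value queries.*

A query is $\tau$-tolerant if its answer may be off by $\tau$. The factor $C(\epsilon,\delta)$ is a tower of exponentials of constant height, so Theorem 3 identifies the exponent of $n$ but is not practical. We do not determine the exponent for $\delta>\epsilon^{\log(1/\epsilon)}$.

### 1.1 Related Work

The benchmark for pointwise learning is the following theorem, which we state as in [CKKL11].

**Theorem 5 ([GHRU11]).** *Under any product distribution, submodular functions with values in $[0,1]$ can be $(\epsilon,\delta)$-learned from $\epsilon/4$-tolerant value queries in time $n^{O(\log(1/\delta)/\epsilon^2)}$.*

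Most later results concern average error under the uniform distribution. Feldman, Kothari and Vondrák [FKV13] showed that $L_1$-learning takes $2^{\Omega(\epsilon^{-2/3})}$ queries. They also showed that agnostic learning takes time $n^{\Omega(\epsilon^{-2/3})}$ if sparse noisy parities are hard. Feldman and Vondrák [FV15] proved that the degree needed for $L_2$-approximation is $\tilde\Theta(\epsilon^{-4/5})$. Their junta theorem [FV13] makes the cost of learning under the uniform distribution a fixed polynomial in $n$. A hard distribution must therefore be biased, and ours includes each element with probability $O_{\epsilon,\delta}(1/n)$.

The construction closest to ours is in [FKV13]. It hides an arbitrary Boolean function in one layer of the cube, at the kink of a concave function. Used with a sparse distribution it gives exponent $\Omega(1/\epsilon)$, which is essentially the case $w=1$ of Section 3. We go further by hiding a Lipschitz function, the transversal number of a random hypergraph. Absorbing a perturbation into a concave function is a standard device; see [PY26] for a recent use.

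Balcan and Harvey [BH11] proved strong lower bounds for learning under arbitrary distributions, using a sparse family of hard inputs. For fixed $\delta$ we need the hard inputs to keep constant mass under a product distribution as $n$ grows. An approximation within a factor $1+\epsilon$ has additive error at most $\epsilon$, so Theorem 2 also applies to their PMAC model.

Theorem 3 borrows two ideas. Section 4.2 is a finite version of the Aldous–Hoover representation of exchangeable arrays [Ald81, Hoo79, Aus08], in the spirit of the entropy and random-sampling approaches to regularity [Tao06, Ish06]. The reduction in Section 4.3 uses the idea of the boosting lemma of Goemans and Vondrák [GV06], as [FV13, FV15] do. The main new steps are Lemmas 10 and 12.

### 1.2 Applications to Differential Privacy

Section 5 shows that $n^{\Theta(\Lambda)}$ is also the database size needed to privately release a general submodular class of counting queries.

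## 2 Preliminaries

We write $X+i$ for $X\cup\{i\}$. The logarithm $\log$ is binary, and entropies are in nats. For a set $U$, the random set $U_t$ contains each element of $U$ independently with probability $t$. A function is submodular exactly when all its *second differences* $f(X+i+j)-f(X+i)-f(X+j)+f(X)$, for distinct $i,j\notin X$, are non-positive.

**Lemma 6.** *Let $g:2^R\to[0,1]$ be monotone and submodular.*

1. *If a random set $S\subseteq R$ misses each element with probability at most $\beta$, with arbitrary dependence, then $\mathbb E\,g(S)\ge g(R)-\beta$.*
2. *For disjoint $Y,U\subseteq R$, the function $\varphi(t)=\mathbb E\,g(Y\cup U_t)$ is non-decreasing and concave, and $\varphi'(t)=\sum_{v\in U}\mathbb E\,\partial_vg(Y\cup U_t)\le1/t$.*

*Proof.* The first part is the telescoping argument behind the noise-stability lemma of [CKKL11]. Take $R=[m]$. Submodularity gives $g(S)\ge g(\emptyset)+\sum_{v\in S}\big(g([v])-g([v-1])\big)$. These increments are non-negative, and their sum over all $v$ is $g(R)-g(\emptyset)\le1$. Now take expectations.

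For the second part, differentiate the multilinear extension of $g$. The second derivative is a sum of expected second differences, so $\varphi$ is concave. Hence $t\varphi'(t)\le\varphi(t)-\varphi(0)\le1$. ∎

We use the inequalities of McDiarmid, Efron–Stein and Pinsker. We also use Shearer's inequality in the following form (see [MT10]). If $\mu$ is a product measure and a random set $K$ contains each coordinate with probability at most $\beta$, then every distribution $\nu$ satisfies
$$\mathbb E_K\,\mathrm{KL}(\nu_K\|\mu_K)\le\beta\,\mathrm{KL}(\nu\|\mu),\tag{1}$$
where subscripts denote marginals.

## 3 Submodular Functions Are Hard to Learn Pointwise

We first show how to place a Lipschitz function inside a submodular one. In Section 3.2 we choose a Lipschitz function that has no short approximate description.

### 3.1 Embedding Lipschitz Functions

**Lemma 7.** *Let $1\le w\le k$ be integers and let $n>k+w$. There is a number $a=a(k,w)$ with the following property. For every $G:2^{[n]}\to[0,1]$ with $|\partial_iG|\le1/w^2$ for all $i$, there is a monotone submodular $f:2^{[n]}\to[0,1]$ such that*
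$$f(X)=a+\frac{w}{27k}\,G(X)\qquad\text{whenever }|X|=k.$$
*For every $X$, the value $f(X)$ is determined by $|X|$ and $G(X)$.*

*Proof.* Let $\chi(s)=\cos^2\big(\pi(s-k)/2w\big)$ for $|s-k|\le w$, and let $\chi(s)=0$ otherwise. Its derivative is Lipschitz with constant $\pi^2/(2w^2)<5/w^2$. At a set $X$ of size $s$, a second difference of $\chi(|X|)G(X)$ equals
$$\begin{aligned}
&G(X)\big(\chi(s+2)-2\chi(s+1)+\chi(s)\big)+\chi(s+2)\big(G(X+i+j)-G(X)\big)\\
&\qquad-\chi(s+1)\big(G(X+i)+G(X+j)-2G(X)\big).
\end{aligned}$$
This is at most $(5+2+2)/w^2$, and it vanishes unless $|s+1-k|\le w$.

The second difference of $\min(|X|,\ell)$ is $-1$ when $s+1=\ell$ and is $0$ otherwise. Therefore
$$F(X)=\chi(|X|)\,G(X)+\frac9{w^2}\sum_{\ell=k-w}^{k+w}\min(|X|,\ell)$$
is submodular.

On sets of size at least $k+w$, the function $F$ equals the constant $9(2w+1)k/w^2\le27k/w$. So $\partial_iF([n])=0$ for all $i$, and submodularity implies that $F$ is monotone. Also $F(\emptyset)=0$. Take $f=\frac w{27k}F$. ∎

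### 3.2 A Hard Product Distribution

**Theorem 8 (Theorem 2 Restated).** *Fix $0<\epsilon\le1/110$ and $0<\delta\le\epsilon^{\log(1/\epsilon)}$. There are $d=\Omega(\Lambda)$ and $c=c(\epsilon,\delta)>0$ such that the following holds for all large $n$. For some product distribution $\Pi$ and some random monotone submodular $f:2^{[n]}\to[0,1]$, each fixed $h$ is an $(\epsilon,\delta)$-approximation of $f$ with probability at most $\exp(-cn^d)$.*

*Proof.* Let $L=\log(1/\delta)\ge\log^2(1/\epsilon)\ge45$, and set
$$w=\left\lfloor\min\Big\{\frac{\sqrt{\log L}}2,\ \frac1{110\epsilon}\Big\}\right\rfloor,\quad b=\left\lfloor\frac1{110w\epsilon}\right\rfloor,\quad\Delta=w^2,\quad d=\Delta b,\quad k=2d.$$
Both $w$ and $b$ are at least $1$, and $d\ge w/(220\epsilon)=\Omega(\Lambda)$.

*The distribution.* Ignoring fewer than $2\Delta$ elements, split $[n]$ into $2\Delta$ parts of equal size $n'$. Let $\Pi$ include each element with probability $b/n'$. Call a set *balanced* if it has exactly $b$ elements in every part. As $n\to\infty$, the probability that a given part contains $b$ elements tends to $e^{-b}b^b/b!\ge1/(e\sqrt b)$. So for large $n$ the balanced sets have total mass at least $(9b)^{-\Delta}$. They are all equally likely.

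*The function.* A *candidate* is a set with exactly $b$ elements in each of $\Delta$ parts and no other elements. A balanced set contains exactly $N=\binom{2\Delta}\Delta$ candidates. Let the hypergraph $H$ contain each candidate independently with probability $1/2$.

Let $\tau_H(X)$ be the least number of elements whose removal from $X$ leaves a set containing no member of $H$. Adding an element to $X$ changes $\tau_H$ by at most $1$. So Lemma 7 applies to $G_H=\min(1,\tau_H/\Delta)$, and we let $f_H$ be the resulting function.

*One balanced set.* Fix a balanced $X$. With probability $2^{-N}$ none of its candidates is in $H$, and then $G_H(X)=0$. With probability $2^{-N}$ all of them are in $H$. Removing at most $\Delta$ elements then leaves $\Delta$ parts of $X$ intact, so $G_H(X)=1$.

The two resulting values of $f_H(X)$ differ by
$$\frac w{27k}=\frac1{54wb}>2\epsilon.$$
Hence any fixed $h$ satisfies $\Pr_H\big[|h(X)-f_H(X)|>\epsilon\big]\ge2^{-N}$.

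*All balanced sets.* Let $Z$ be the fraction of balanced sets on which $h$ errs by more than $\epsilon$. We have shown that $\mathbb EZ\ge2^{-N}$. Put $B=\binom{n'}b^\Delta=\Theta_{\epsilon,\delta}(n^d)$. There are $NB$ candidates, and each lies in a $1/B$ fraction of the balanced sets. Changing the status of one candidate therefore changes $Z$ by at most $1/B$. By McDiarmid's inequality,
$$\Pr_H\big[Z\le2^{-N-1}\big]\le\exp\big(-2\cdot4^{-N-1}B/N\big)\le\exp(-cn^d).$$
Outside this event, $h$ errs on a set of mass greater than $2^{-N-1}(9b)^{-\Delta}$. We have $N\le4^\Delta\le\sqrt L$ and $\log(9b)\le\log(1/\epsilon)\le\sqrt L$, so
$$N+1+\Delta\log(9b)\le\sqrt L+1+\tfrac14\sqrt L\log L<L.$$
The mass of the errors thus exceeds $\delta$. ∎

*Remark.* The hard function is assembled from independent bits attached to sets of size $d$, and each bit affects only the supersets of its own set. We show next that submodularity limits the total effect of such bits. We then show that, under a sparse distribution, every submodular function is statistically close to one assembled in this way.

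## 4 Learning

### 4.1 Local Models

Imagine that each large set $T$ carries a switch that can affect the value of a function only on supersets of $T$. If every setting of the switches gives a monotone submodular function, then turning all of them on has little effect.

**Definition 9.** Let $R$ be a finite set and $\mathcal L\subseteq2^R$. A collection of functions $g_{\mathcal F}:2^R\to\mathbb R$, one for each $\mathcal F\subseteq\mathcal L$, is *local* if $g_{\mathcal F}(S)=g_{\mathcal F'}(S)$ whenever $\mathcal F$ and $\mathcal F'$ contain the same subsets of $S$.

**Lemma 10.** *Let $r\ge1$ be an integer and let $\mathcal L=\{T\subseteq R:|T|>r\}$. If $(g_{\mathcal F})_{\mathcal F\subseteq\mathcal L}$ is a local collection of monotone submodular functions with values in $[0,W]$, then*
$$|g_{\mathcal L}(R)-g_\emptyset(R)|\le64\,W/\sqrt r.$$

*Proof.* We may assume $W=1$ and $r\ge16$. Replacing $\mathcal F$ by $\mathcal L\setminus\mathcal F$ preserves locality, so it suffices to bound $g_{\mathcal L}(R)-g_\emptyset(R)$ from above. Set
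$$s_j=2^j/\sqrt r,\qquad r_j=\lfloor2^{-j/2}r/4\rfloor,$$
and let $j^*$ be the first $j\ge0$ with $s_j>1/4$. For $j<j^*$ we have $r_j\ge4$ and $r_j\ge2^{-j/2}r/8$. Moreover $\sum_jr_j\le r$.

We run a random process on a surviving set $S$, an uncovered set $U\subseteq S$ and a family $\mathcal F$. Initially $S=U=R$ and $\mathcal F=\emptyset$. Phase $j=0,\dots,j^*-1$ has three steps.

1. Choose $t$ uniformly in $[1-s_j,1]$, and replace $S$ by $(S\setminus U)\cup U_t$.
2. Repeat the following $r_j$ times, with fresh randomness and $q=1/r_j$. Draw a *piece* $P$ distributed as $U_q$, and add to $\mathcal F$ every $T\in\mathcal L$ with $|T\cap P|\ge2$.
3. Remove from $U$ the elements that were deleted from $S$ or that lie in a piece.

Steps 1 and 2 both use the set $U$ from the start of the phase. After the last phase, delete the remaining elements of $U$ from $S$.

We track $g_{\mathcal F}(S)$. Deletions cannot increase it. To bound the effect of one piece $P$ in phase $j$, condition on all earlier phases and on the earlier pieces of this phase. This fixes $U$, $S\setminus U$ and the current function $g=g_{\mathcal F}$. It does not change the distribution of $t$, $U_t$ or $P$.

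Let $g'$ be the function after the update, and let $X=S\setminus P$. By locality, $g'$ and $g$ agree on $X$ and on $X+v$ for each $v\in P$. Submodularity of $g'$ gives
$$g'(S)\le g(X)+\sum_{v\in S\cap P}\partial_vg(X).$$
Let $\varphi(t)=\mathbb E\,g((S\setminus U)\cup U_t)$. Given $t$, each element of $U$ independently lies in $X$ with probability $t(1-q)$ and in $S\cap P$ with probability $tq$. By Lemma 6,
$$\begin{aligned}
\mathbb E\big[g'(S)-g(S)\mid t\big]&\le\varphi(t(1-q))+tq\,\varphi'(t(1-q))-\varphi(t)\\
&\le q\big(\varphi'(t-q)-\varphi'(t)\big).
\end{aligned}$$
Now average over $t\in[1-s_j,1]$. Since $1-s_j-q\ge1/2$ and $\varphi'\le2$ on $[1/2,1]$, we get
$$\mathbb E\big[g'(S)-g(S)\big]\le\frac q{s_j}\Big(\varphi(1-s_j)-\varphi(1-s_j-q)-\big(\varphi(1)-\varphi(1-q)\big)\Big)\le\frac{2q^2}{s_j}.$$
Summing over all pieces shows that, at the end of the process,
$$\mathbb E\,g_{\mathcal F}(S)-g_\emptyset(R)\le\sum_{j<j^*}\frac2{r_js_j}\le\frac{16}{\sqrt r}\sum_{j\ge0}2^{-j/2}\le\frac{56}{\sqrt r}.$$

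The final $S$ is covered by at most $r$ pieces. Every subset of $S$ with more than $r$ elements therefore meets some piece twice, and so belongs to $\mathcal F$. Thus $g_{\mathcal F}(S)=g_{\mathcal L}(S)$.

An element of $U$ stays in $U$ through phase $j$ with probability at most $(1-1/r_j)^{r_j}\le1/e$. So each element is deleted with probability at most
$$\sum_{j\ge0}e^{-j}s_j+e^{-j^*}\le\frac4{\sqrt r}+\frac4{\sqrt r}.$$
Lemma 6 gives $\mathbb E\,g_{\mathcal L}(S)\ge g_{\mathcal L}(R)-8/\sqrt r$, which completes the proof. ∎

Lemma 10 accounts for the term $1/\epsilon^2$ in $\Lambda$. The other term appears when the switches are random and a $\delta$ fraction of outcomes may be ignored.

**Definition 11 (Local model).** A *local model* on a finite set $V$ consists of independent random variables $\xi=(\xi_T)_{T\subseteq V}$ and a function $g_\xi:2^V\to[0,1]$ such that $g_\xi(S)$ depends only on $(\xi_T)_{T\subseteq S}$. We call $\xi$ *good* if $g_\xi$ is monotone and submodular.

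**Lemma 12.** *For $\epsilon,\delta\in(0,1/4]$ there is an integer $d=O(\Lambda)$ such that the following holds in every local model. If $\xi'$ is obtained from $\xi$ by resampling all $\xi_T$ with $|T|>d$, then*
$$\Pr\big[|g_\xi(V)-g_{\xi'}(V)|>\epsilon\big]\le\delta+20\cdot2^{2^{|V|}}\Pr[\xi\text{ is not good}].$$

*Proof.* Set
$$L=\ln(4/\delta),\quad r=\lceil\ln(50L)\rceil,\quad\rho=\frac{\epsilon\sqrt r}{2560},\quad d=\min\big\{\lceil(64/\epsilon)^2\rceil,\ \lceil8r/\rho\rceil\big\}.$$
Then $d=O(\Lambda)$. Let $\zeta$ be an independent copy of $\xi$. For $\mathcal F\subseteq2^V$, the *hybrid* $\xi^{\mathcal F}$ takes $\zeta_T$ for $T\in\mathcal F$ and $\xi_T$ otherwise. Each hybrid is distributed as $\xi$. So all hybrids are good except with probability at most $\beta=2^{2^{|V|}}\Pr[\xi\text{ is not good}]$.

If $d=\lceil(64/\epsilon)^2\rceil$, apply Lemma 10 to the hybrids, with ground set $V$ and threshold $d$, and we are done. Otherwise $8r/\rho\le d<(64/\epsilon)^2$, which forces $\rho\le1/2$.

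Call $\xi$ *safe* if all hybrids are good with probability at least $0.9$ over $\zeta$. A safe $\xi$ is good, and $\Pr[\xi\text{ is not safe}]\le10\beta$. Fix the variables $\xi_T$ with $|T|\le d$. Let $\mu$ be the product law of the other variables, and let $m$ be a median of $g_\xi(V)$ under $\mu$. We claim that the event
$$E=\{\xi\text{ is safe and }g_\xi(V)>m+\epsilon/2\}$$
has $\mu(E)\le\delta/4$.

Suppose not. Then $\nu=\mu(\cdot\mid E)$ satisfies $\mathrm{KL}(\nu\|\mu)\le L$. Draw $\xi\sim\nu$, the copy $\zeta$ and a set $R=V_\rho$ independently. Define
$$X=V\setminus R,\qquad\mathcal F_R=\{T:|T|>d,\ |T\cap R|>r\},\qquad W=\sum_{v\in R}\partial_vg_\xi(X).$$
Consider three events.

- *All hybrids are good.* This has probability at least $0.9$, because $\xi$ is safe.
- *$W\le20\rho$.* Lemma 6 gives $\mathbb EW\le\rho/(1-\rho)\le2\rho$, so this has probability at least $0.9$.
- *$g_{\xi^{\mathcal F_R}}(V)\le m$.* If $|T|>d$, then $|T\cap R|$ has mean at least $8r$, and a Chernoff bound gives $\Pr[T\notin\mathcal F_R]\le e^{-r}$. By (1), the divergence of the law of $\xi^{\mathcal F_R}$ from $\mu$ is at most $e^{-r}L\le1/50$ on average over $R$. By Pinsker's inequality, the average total variation distance is at most $0.1$. So this event has probability at least $0.4$.

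Fix an outcome in which all three events hold. For a family $\mathcal G$ of subsets of $R$, each of size greater than $r$, let $\mathcal F=\{T:|T|>d,\ T\cap R\in\mathcal G\}$ and
$$h_{\mathcal G}(S)=g_{\xi^{\mathcal F}}(X\cup S)-g_\xi(X)\qquad(S\subseteq R).$$
This is a local collection of monotone submodular functions. Since $r\ge1$, we have $h_{\mathcal G}(\emptyset)=0$ and $h_{\mathcal G}(\{v\})=\partial_vg_\xi(X)$ for every $\mathcal G$. By submodularity, all these functions take values in $[0,W]$. Lemma 10 now gives
$$g_\xi(V)\le m+64\cdot20\rho/\sqrt r=m+\epsilon/2.$$
This contradicts $\xi\in E$ and proves the claim.

The same argument bounds the lower tail. Averaging over the fixed variables gives $\Pr[|g_\xi(V)-m|>\epsilon/2]\le\delta/2+10\beta$. This bound also holds for $\xi'$, with the same $m$, and the lemma follows. ∎

### 4.2 Sparse Distributions

In this subsection $I_1,\dots,I_k$ are disjoint *groups* of elements, and each group has a sign. Let $V^+$ and $V^-$ be the sets of indices of each sign. Let $F$ be a $[0,1]$-valued function on subsets of $\bigcup_vI_v$. We assume that its second differences are non-positive whenever the two added elements have the same sign.

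Let $x_v^i$, for $v\in[k]$ and $i\ge0$, be independent random sets. Each $x_v^i$ is a subset of $I_v$ of size at most one, and its law depends only on $v$. We want to predict $F$ at the *test point* $x^0=\bigcup_vx_v^0$. The sets $x_v^i$ with $i\ge1$ form the *reference sample*.

We first round $F$ in a way that preserves submodularity. With $\gamma=\epsilon/(k(k+1))$, define
$$\bar F(Y)=\gamma\lfloor F(Y)/\gamma\rfloor+\gamma|Y|(2k+1-|Y|)\qquad(|Y|\le k).$$
The values of $\bar F$ are multiples of $\gamma$ in $[0,2]$, and $|\bar F-F|\le\epsilon$. Rounding raises a second difference by less than $2\gamma$, while the quadratic term lowers it by $2\gamma$. So $\bar F$ also has non-positive second differences within each sign. In addition, $F(Y+i)\ge F(Y)-\gamma$ implies $\bar F(Y+i)\ge\bar F(Y)$.

For $T\subseteq[k]$, the *color* $c_T^m$ of depth $m$ is the table of values $\bar F\big(\bigcup_{v\in A}x_v^{i_v}\big)$. It has an entry for each $A\subseteq[k]$ and each choice of indices $i_v\in\{0,\dots,m\}$ in which index $0$ is used only for $v\in T$. Thus $c_T^m$ sees the test point only in the groups of $T$. Its entropy is at most $(m+2)^k\ln(3/\gamma)$.

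**Lemma 13.** *Let $d$ be as in Lemma 12. There are $\kappa>0$ and $M$, depending only on $k,\epsilon,\delta$, with the following property. If each element belongs to $x^0$ with probability at most $\kappa$, then some function $\Phi$ with values in $\gamma\mathbb Z\cap[0,2]$ satisfies*
$$\Pr\Big[\big|F(x^0)-\Phi\big((c_T^M)_{|T|\le2d}\big)\big|>5\epsilon\Big]\le3\delta.$$
*The probability is over both the test point and the reference sample.*

*Proof.* Let $\eta>0$ be a small constant, to be chosen at the end.

*Approximate conditional independence.* For non-negative integers $u=(u_0,\dots,u_{k-1})$, set $m_j=u_j+\dots+u_{k-1}$, with $m_k=0$. Write $c_T=c_T^{m_{|T|}}$. List the subsets of $[k]$ in order of non-decreasing size, and define
$$e_T(u)=\mathrm H\big(c_T\mid(c_{T'})_{T'\subsetneq T}\big),$$
where $\mathrm H$ denotes entropy. Let $|T|=j\ge1$, and let $u'$ be $u$ with $u_{j-1}$ increased by one. This raises each of $m_0,\dots,m_{j-1}$ by one and leaves $m_j$ unchanged. We claim that
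$$\mathrm H\big(c_T\mid(c_{T'})_{T'\text{ before }T}\big)\ge e_T(u').\tag{2}$$

To see this, in every group $v\notin T$ replace $x_v^0$ by $x_v^{m_j+1}$, and replace $x_v^i$ by $x_v^{i+1}$ for $i>m_j$. This substitution preserves the joint law and does not change $c_T$. An earlier color $c_{T'}$ now uses index $0$ only in $T'\cap T$, which is a proper subset of $T$. Its other indices are at most $m_{|T'|}+1\le m_{|T'\cap T|}+1$. It is therefore a function of the color of $T'\cap T$ at the depths given by $u'$. This proves (2).

By (2), the conditional mutual information
$$\iota_T(u)=\mathrm I\big(c_T;(c_{T'})_{T'\text{ before }T}\mid(c_{T'})_{T'\subsetneq T}\big)$$
is at most $e_T(u)-e_T(u')$. Choose each $u_j$ independently and uniformly from $\{1,\dots,N_j\}$. The average over $u_{j-1}$ telescopes, and is at most $(m_j+2)^k\ln(3/\gamma)/N_{j-1}$.

Take $N_{k-1},\dots,N_0$ successively large enough, in terms of $k,\gamma,\eta$ only, that $\mathbb E_u\sum_T\iota_T(u)\le\eta^2$. Fix a $u$ with $\sum_T\iota_T(u)\le\eta^2$, and let $M=\sum_jN_j$.

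*A local model.* Generate new colors $\hat c_T$ in order. Using an independent random variable $\xi_T$, draw $\hat c_T$ from the conditional law of $c_T$ given that $c_{T'}=\hat c_{T'}$ for all $T'\subsetneq T$. If that event has probability zero, use an arbitrary table.

By the chain rule, the divergence of the law of $(c_T)$ from that of $(\hat c_T)$ equals $\sum_T\iota_T(u)$. So the two laws are within $\eta$ in total variation.

Let $2g_\xi(S)$ be the entry of $\hat c_S$ with $A=S$ and all indices $0$. It depends only on $(\xi_T)_{T\subseteq S}$. The same entry of the true color is $\bar F(x_S^0)$, where $x_S^0=\bigcup_{v\in S}x_v^0$.

The function $S\mapsto\bar F(x_S^0)$ is submodular within each sign. It is also monotone with high probability. Indeed, fix $S$, an index $v\notin S$ and the value $Y=x_S^0$. At most $1/\gamma$ elements $i\in I_v$ have $F(Y+i)<F(Y)-\gamma$, since otherwise adding all of them would make $F$ negative. So monotonicity fails with probability at most $k2^k\kappa/\gamma$.

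It follows that $g_\xi$ is monotone, and submodular within each sign, except with probability $\eta+k2^k\kappa/\gamma$.

*Prediction.* Bundle together the variables $\xi_T$ that have the same $T\cap V^+$. Then $S\mapsto g_\xi(S\cup V^-)$ is a local model on $V^+$. Use Lemma 12 to resample all $\xi_T$ with $|T\cap V^+|>d$. Then use it again with the signs exchanged. In total $2g_\xi([k])$ changes by at most $4\epsilon$, except with probability
$$2\delta+40\cdot2^{2^k}\big(\eta+k2^k\kappa/\gamma\big).$$

The sets that were not resampled have size at most $2d$, and they are closed under taking subsets. The final value is therefore a function of their colors and of the fresh randomness. Fixing the best outcome of that randomness defines $\Phi$. Here we use that a color of depth $M$ determines the colors of the same set at smaller depths.

Returning to the true colors adds $\eta$ to the failure probability, and passing from $\bar F$ to $F$ adds $\epsilon$ to the error. For small enough $\eta$ and $\kappa$, the failure probability is at most $3\delta$. ∎

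### 4.3 Product Distributions

Let $\Pi$ include element $i$ with probability $p_i$, and put $\sigma_i=\min(p_i,1-p_i)$. We first restrict attention to a set of coordinates on which the $\sigma_i$ have bounded sum.

**Lemma 14.** *Let $f:2^{[n]}\to[0,1]$ be submodular and let $\lambda\in(0,1)$. In time $\mathrm{poly}(n/\lambda)$, and with probability at least $0.9$, value queries suffice to find $J\subseteq[n]$ such that $\sum_{i\in J}\sigma_i\le4/\lambda^3$ and*
$$\mathbb E\Big[\big(f(X)-f((X\cap J)\cup(Z\setminus J))\big)^2\Big]\le20\lambda$$
*for independent $X,Z\sim\Pi$.*

*Proof.* Every set $Y$ satisfies $\sum_{i\in Y}(\partial_if(Y))_+\le1$, because removing all elements with positive marginal value lowers $f$ by at least this sum.

Write $X=X'\cup X''$, where $X'$ and $X''$ are independent product samples with marginals $1-\sqrt{1-p_i}\ge p_i/2$. Let $a_i=\Pr[\partial_if(X')>\lambda]$. Since $\partial_if$ does not depend on coordinate $i$, averaging the inequality above gives
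$$\sum_i\sigma_ia_i\le2/\lambda,\qquad\sum_i\sigma_i\,\mathbb E(\partial_if(X))_+\le1.$$
Submodularity gives $\Pr[\partial_if(X)>\lambda]\le a_i^2$. Applying the same argument to $Y\mapsto f([n]\setminus Y)$ gives numbers $b_i$ and the same three bounds for negative marginal values.

By sampling, find a set $J$ that contains every $i$ with $\max(a_i,b_i)\ge2\lambda^2$ and no $i$ with $\max(a_i,b_i)<\lambda^2$. Then $\sum_{i\in J}\sigma_i\le4/\lambda^3$, and
$$\sum_{i\notin J}\sigma_i\,\mathbb E(\partial_if)^2\le\sum_{i\notin J}\sigma_i\big(\lambda\,\mathbb E|\partial_if|+a_i^2+b_i^2\big)\le2\lambda+8\lambda.$$
By the Efron–Stein inequality, the expectation in the lemma is at most twice this sum. ∎

**Theorem 15 (Theorem 3 Restated).** *For $\epsilon,\delta\in(0,1/4]$, submodular functions with values in $[0,1]$ can be $(\epsilon,\delta)$-learned from exact value queries, under any given product distribution, in time $C(\epsilon,\delta)\cdot n^{O(\Lambda)}$.*

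*Proof.* In this proof, a constant is a number depending only on $\epsilon$ and $\delta$.

Apply Lemma 14 with $\lambda=\epsilon^2\delta/20$, and put $K=4/\lambda^3$. Draw $Z\sim\Pi$ and fix the coordinates outside $J$ according to $Z$. This changes $f(X)$ by more than $\epsilon$ with probability at most $\delta$.

Let $k=\lceil K^2/\delta\rceil+2$. Take $d,\kappa,M$ from Lemma 13, decreasing $\kappa$ if necessary so that $\kappa\le\delta/K$. Call $i\in J$ *heavy* if $\sigma_i>\kappa$. The number of heavy coordinates is at most the constant $K/\kappa$.

Give each other coordinate of $J$ the sign $+$ if $p_i\le1/2$, and the sign $-$ otherwise. A positive coordinate *deviates* when it belongs to $X$, and a negative one deviates when it does not.

Greedily split the coordinates of each sign into groups with $\sum\sigma_i\le2\delta/K$, so that all but one group of each sign have $\sum\sigma_i\ge\delta/K$. After padding with empty groups, there are $k$ groups. The probability that some group has two deviations is at most $\delta$. Let $x_v^0$ be the set of deviations in group $v$ if there is exactly one, and let it be empty otherwise.

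For each assignment to the heavy coordinates, $f$ becomes a function $F$ of the set of deviations. Reversing both coordinates of a pair preserves the sign of their second difference, so Lemma 13 applies to $F$.

Draw a reference sample of depth $M$. For each heavy assignment, tabulate $\bar F$ on every set of size at most $k$ that consists of reference elements and at most $2d$ other elements. This takes a constant times $n^{2d}$ queries. The tables determine the colors $(c_T^M)_{|T|\le2d}$ of every test point, with no further queries.

Each choice of one function $\Phi$ per heavy assignment now defines a hypothesis, and the number of choices is a constant. By Lemma 13, one choice errs by more than $6\epsilon$ with probability at most $5\delta$ over $X$, $Z$ and the reference sample. By Markov's inequality, with probability at least $0.9$ it is a $(6\epsilon,50\delta)$-approximation of $f$.

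Test all choices on a constant number of fresh random points, and keep the one that least often errs by more than $6\epsilon$. With probability at least $0.9$, all the estimates are accurate to within $\delta$. So with overall probability at least $0.7$ we obtain a $(6\epsilon,52\delta)$-approximation. Rescaling $\epsilon$ and $\delta$ changes $\Lambda$ by only an absolute factor. ∎

*Remark.* Low-degree approximation, the method of [CKKL11], cannot give this exponent. Consider the disjunction of $\lfloor\log(1/\delta)\rfloor-1$ uniform bits, which is submodular. Every input has mass greater than $\delta$, so an approximating polynomial must be accurate everywhere. Its degree is then $\Omega(\sqrt{\log(1/\delta)})$, already for $\epsilon=1/3$ [NS94].

The hypotheses in the proof are described by $C(\epsilon,\delta)\,n^{O(\Lambda)}$ bits. After clipping their values to $[0,1]$, we obtain a finite class $\mathcal H(\epsilon,\delta)$ with
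$$\ln|\mathcal H(\epsilon,\delta)|\le C(\epsilon,\delta)\,n^{O(\Lambda)}\tag{3}$$
that contains an $(\epsilon,\delta)$-approximation of every submodular $f:2^{[n]}\to[0,1]$.

*Proof of Corollary 4.* For the lower bounds, run a learner on the random function $f_H$ of Theorem 8. Fix its coins and the inputs of its random examples. At any given set, $f_H$ has at most $\Delta+1$ possible values. So after $Q$ examples or queries the learner has at most $(\Delta+1)^Q$ possible outputs. It succeeds with probability at most $(\Delta+1)^Q\exp(-cn^d)$, which forces $Q=n^{\Omega(\Lambda)}$.

The upper bound on time is Theorem 3. For examples or tolerant queries, let $\mathcal H=\mathcal H(\epsilon/4,\delta/4)$, and obtain labels for $O(\ln|\mathcal H|/\delta)$ random points. Output any $h\in\mathcal H$ that is within $\epsilon/2$ of the label on all but a $\delta/2$ fraction of them. By Chernoff bounds and a union bound, with probability at least $2/3$ such an $h$ exists and every such $h$ is an $(\epsilon,\delta)$-approximation. ∎

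The counting argument also covers statistical queries with values in $[-1,1]$ and tolerance $\tau\le1/2$, since their answers may be rounded to multiples of $\tau$. At least $n^{\Omega(\Lambda)}/\log(1/\tau)$ of them are needed.

## 5 Private Query Release

We use the framework of [GHRU11, CKKL11]. Queries are indexed by subsets of $[n]$, and each record $r$ defines a function $\mathbf q_r:2^{[n]}\to[0,1]$. A database $D$ is a finite set of records, and its answers are $\mathbf{CQ}_D=\frac1{|D|}\sum_{r\in D}\mathbf q_r$. We call the query class *submodular* if every $\mathbf q_r$ is submodular.

**Definition 16.** An algorithm is *$\eta$-differentially private* if adding or removing a record changes the probability of any set of outputs by a factor of at most $e^\eta$. It *$(\epsilon,\delta)$-releases* the class on $D$ if, with probability at least $2/3$, its output $(\epsilon,\delta)$-approximates $\mathbf{CQ}_D$ under $\Pi$.

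The reduction from release to learning in those papers gives bounds on $|D|$ that do not depend on the universe of records. We determine the best such bound.

**Proposition 17.** *Fix $\eta>0$, and fix $\epsilon,\delta$ as in Theorem 2. Then $n^{O(\Lambda)}$ records suffice for $\eta$-private $(\epsilon,\delta)$-release of every submodular class under every product distribution. For some monotone submodular class and some product distribution, $n^{\Omega(\Lambda)}$ records are necessary.*

*Proof.* For the upper bound, let $\mathcal H=\mathcal H(\epsilon/2,\delta)$. Score $h\in\mathcal H$ by the least $a$ such that
$$\Pr_{X\sim\Pi}\Big[\Big|\sum_{r\in D}\big(\mathbf q_r(X)-h(X)\big)\Big|>a\Big]\le\delta.$$
One record changes a score by at most $1$. Since $\mathbf{CQ}_D$ is submodular, some $h$ has score at most $\epsilon|D|/2$.

The exponential mechanism [McT07] is $\eta$-private. With probability at least $1-e^{-2}$ it returns a hypothesis whose score is within $2(\ln|\mathcal H|+2)/\eta$ of the minimum. So $|D|\ge4(\ln|\mathcal H|+2)/(\eta\epsilon)$ suffices, and (3) applies.

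The lower bound is a packing argument, as in [HT10]. Let the records be pairs $r=(H,i)$, where $H$ is a hypergraph from Theorem 8, and let $\mathbf q_r=f_H$. Suppose that a private algorithm succeeds on every database $D_H=\{(H,1),\dots,(H,s)\}$. Any two of these differ by at most $2s$ additions and removals.

Run the algorithm on one fixed such database. For every $H$, its output approximates $f_H$ with probability at least $\frac23e^{-2\eta s}$. Averaging over $H$ and applying Theorem 8 gives $\frac23e^{-2\eta s}\le\exp(-cn^d)$. Hence $s\ge(cn^d-1)/(2\eta)$. ∎

The universe in this lower bound is large. The result limits methods that rely only on submodularity, and it does not apply to a specific class such as disjunctions.

## References

[Ald81] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.

[Aus08] T. Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probab. Surveys*, 2008.

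[BH11] M.-F. Balcan and N. Harvey. Learning submodular functions. STOC 2011. arXiv:1008.2159.

[CKKL11] M. Cheraghchi, A. Klivans, P. Kothari and H. K. Lee. Submodular functions are noise stable. arXiv:1106.0518, 2011.

[FKV13] V. Feldman, P. Kothari and J. Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. COLT 2013. arXiv:1304.0730.

[FV13] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. FOCS 2013. arXiv:1307.3301.

[FV15] V. Feldman and J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. FOCS 2015. arXiv:1504.03391.

[GHRU11] A. Gupta, M. Hardt, A. Roth and J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.

[GV06] M. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures Algorithms*, 2006.

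[Hoo79] D. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, 1979.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[Ish06] Y. Ishigami. A simple regularization of hypergraphs. Preprint, 2006.

[McT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[MT10] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inform. Theory*, 2010.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[PY26] D. Palit and Y. Yoshida. Submodularity is barely testable. arXiv:2611.02374, 2026.

[Tao06] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
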